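# A Sharp Reporting-Noise Threshold for Estimating Hospitalization Propensity in Exponentially Growing Time-Since-Infection Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-since-infection (TSI) models have been extended to hospital admissions with two aims: to estimate admission delays without contact tracing, and to compensate for poor case reports. We determine when these aims are compatible for a Poisson TSI epidemic with a constant reproduction number $R>1$, conditional on non-extinction. We assume finite, strictly positive infectiousness and propensity profiles, a root condition on the renewal equation, and exact admissions. The daily reporting fraction has independent Gaussian errors of known, bounded relative size $\sigma_t$.

Let $\rho$ be the daily growth factor. If $\sum_t(1+\rho^t\sigma_t^2)^{-1}$ diverges throughout a compact parameter set, all parameters can be estimated consistently. If it converges, as it does at any fixed noise level, different parameters can give mutually absolutely continuous laws to the entire infinite record. We determine exactly which ones do. With known infectiousness, $R$ and the overall hospitalization probability remain estimable. However, a propensity with maximal delay $d$ can have $2^d$ indistinguishable versions, one of them reversed in time. Exponentially many can remain when the reporting distribution is known. With unknown infectiousness, there are indistinguishable models with different values of $R$.

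*Keywords:* Absolute continuity; Branching process; Hospitalization propensity; Phase retrieval; Under-reporting.

## 1. Introduction

TSI models describe new infections as a weighted sum of earlier ones and are a standard tool for estimating reproduction numbers (Fraser, 2007; Cori et al., 2013). Shi, Zhou and Huang (2024) added hospital admissions through the *hospitalization propensity* $\tilde\omega_s$, the probability of admission $s$ days after infection. They estimate it from unlinked daily counts, and they recommend the joint model especially when admissions are recorded more accurately than cases.

Their consistency and normality theorems concern the transmission coefficients when incidence is exact and the infectiousness function and propensity are known. Their simulations also consider an unknown propensity and, in a separate scenario, a reporting fraction that varies randomly from day to day. This leaves open whether any method can be consistent when both difficulties are present.

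The closest earlier results concern branching processes. Lockhart (1982) showed that generation sizes of a supercritical Galton–Watson process allow consistent estimation of essentially only the offspring mean and variance. Braunsteins, Hautphenne and Kerlidis (2025) extended this to controlled branching processes by comparing one-step transitions of the observed Markov chain. For partially observed Galton–Watson processes, Meester and Trapman (2006) and Kvitkovičová and Panaretos (2011) constructed consistent estimators. Baldassarri, Mandjes and Wang (2026) studied partially observed age-structured populations with immigration. Delay distributions can be estimated from exact, unlinked counts in stationary queues (Schweer and Wichelhaus, 2015). Parag, Donnelly and Zarebski (2022) quantified the information about transmission lost through under-reporting and delays. To our knowledge, none of this work decides whether the propensity is estimable from noisy reports.

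This study settles the question for constant transmission, under the assumptions of Section 2.1. It provides:

1. A necessary and sufficient condition for two parameters to give equivalent laws, with a sharp threshold on reporting noise.
2. A description of the indistinguishable propensities, with examples attaining the largest possible number.
3. A lower bound showing that, when the initial count is unknown and surveillance starts late, no test separates them appreciably better than a coin toss.

The lower bounds apply to any larger model that contains our examples, including a regression model for $R_t$ whose covariate and autoregressive effects may be zero.

The underlying principle, that large counts hide all but their first two moments, is Lockhart's. A comparison of one-step transitions is not available here, because the observations are not Markov and the hidden processes under different propensities are mutually singular. We instead compare the whole hidden path with a mixture of Gaussian paths. This strengthens, for the present model, the kind of stationary fluctuation limit found by Janson (2018) from weak convergence to absolute continuity. The resulting ambiguity is the classical reflection of polynomial zeros in phase retrieval (Bruck and Sodin, 1979; Beinert and Plonka, 2015).

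Sections 2 and 3 give the model and the main theorems, and Sections 4 and 5 give examples. All proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 Model and Notations

Fix integers $\eta,d\ge1$; our $d$ is the $\tilde\eta$ of Shi et al. (2024). The epidemic starts from $I_0\ge1$ infections, with $I_t=0$ for $t<0$. Given the past,

$$
I_t\sim\mathrm{Poisson}(R\Lambda_t),\qquad \Lambda_t=\sum_{s=1}^{\eta}\omega_sI_{t-s},\qquad t\ge1 .
$$

The infections of each day $t\ge 0$ are split as

$$
(h_{t,-1},h_{t,0},\dots,h_{t,d})\sim\mathrm{Multinomial}(I_t;\tilde\omega_{-1},\tilde\omega_0,\dots,\tilde\omega_d),
$$

where the index $-1$ means never admitted. Daily admissions are $H_t=\sum_{s=0}^dh_{t-s,s}$. We assume that $R>1$ and that $\omega$ and $\tilde\omega$ are strictly positive probability vectors.

Reported cases are

$$
C_t=\lfloor \pi(1+\sigma_t\varepsilon_t)I_t\rfloor . \tag{1}
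$$

Here $\pi\in(0,1]$ is the mean reporting fraction, and the $\varepsilon_t$ are independent standard normal variables, independent of the epidemic. The sequence $\sigma_t>0$ is known and bounded. We do not truncate the normal errors. The under-reporting scenario in Section 4.3 of Shi et al. (2024) corresponds to $\pi=0.85$ and $\pi\sigma_t=0.05$.

The parameter is $\gamma=(R,\omega,\tilde\omega,\pi)$. We write $\mathbb P_\gamma$ for the law of $(C_t,H_t)_{t\ge1}$ conditional on non-extinction, and display $I_0$ only when it matters.

The growth factor $\rho>1$ solves $R\sum_s\omega_s\rho^{-s}=1$. Put $r=\rho^{-1/2}$ and

$$
P(z)=1-R\sum_{s=1}^{\eta}\omega_sr^sz^s,\qquad A(z)=\sum_{s=0}^d\tilde\omega_sr^sz^s .
$$

Then $P(r)=0$. The overall hospitalization probability is $p=A(1/r)$. The limiting ratio of admissions to infections is $\alpha=A(r)$, and the limiting ratio of mean reports to admissions is $\kappa=\pi/\alpha$.

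**Condition 1 (Root condition).** The only zero of $P$ in $|z|\le1$ is $r$.

This says that all secondary modes of the renewal equation grow more slowly than the Poisson noise. It holds when $\omega_s$ is nonincreasing. It also holds for any fixed $\omega$ when $R$ is close enough to 1 (see Section S.1). We let $\Gamma$ be the set of all parameters that satisfy the assumptions of this subsection.

### 2.2 Second-Order Structure

For a rational function $F$, write $F^*(z)=F(1/z)$. Define

$$
f=1+\frac{AA^*}{\alpha}\Big(\frac1{PP^*}-1\Big),\qquad g=\frac{A}{PP^*},
$$

and let $f_k,g_k$ be their Laurent coefficients on the unit circle. The function $f$ will be the spectral density of the standardized admissions. The function $g$ will describe their covariance with incidence. Only $g$ involves the phase of $A$.

We call $\gamma$ and $\gamma'$ **twins** if $(\rho,\kappa,f)=(\rho',\kappa',f')$. The cumulative precision of the reports is measured by

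$$
N=\sum_{t\ge1}u_t,\qquad u_t=\frac1{1+\rho^t\sigma_t^2}.
$$

**Lemma 1.** *Let $V$ be standard exponential, and let $(\xi_t)$ be a centered stationary Gaussian sequence with autocovariances $f_k$. Take $V$, $\xi$ and $\varepsilon$ independent, and let $\Pi$ be the law of*

$$
C_t=\lfloor\kappa V\rho^t(1+\sigma_t\varepsilon_t)\rfloor,\qquad H_t=\lfloor V\rho^t+(V\rho^t)^{1/2}\xi_t\rfloor,\qquad t\ge1 .
$$

*If $\gamma\in\Gamma$ and $N<\infty$, then for every $I_0$ the law $\mathbb P_\gamma$ is equivalent to the restriction of $\Pi$ to $\{H_t\ge0\text{ for all }t\}$.*

## 3. Inference

### 3.1 Estimation

Given data up to day $T$, define

$$
\hat\rho=\frac{H_T}{H_{T-1}},\qquad \hat m_t=H_T\hat\rho^{\,t-T},\qquad \hat u_t=\frac1{1+\hat\rho^{\,t}\sigma_t^2},\qquad \hat\xi_t=\frac{H_t-\hat m_t}{\hat m_t^{1/2}} .
$$

Let $n=\lfloor T/2\rfloor$. With sums over $1\le t\le n$, omitting terms with $t+k<1$, put

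$$
\hat\kappa=\frac{\sum\hat u_tC_t}{\sum\hat u_t\hat m_t},\qquad
\hat f_k=\frac1n\sum\hat\xi_t\hat\xi_{t+k},\qquad
\hat g_k=\frac{\sum\hat u_t\,\hat\xi_{t+k}\,\hat m_t^{-1/2}(C_t/\hat\kappa-\hat m_t)}{\sum\hat u_t}.
$$

An undefined statistic is set to zero.

**Lemma 2.** *For $\gamma\in\Gamma$, the statistics $\hat\rho,\hat\kappa,\hat f_k$ converge in $\mathbb P_\gamma$-probability to $\rho,\kappa,f_k$. If $N=\infty$, then also $\hat g_k\to g_k$. Moreover, $(\rho,\kappa,f,g)$ determines $\gamma$ within $\Gamma$.*

### 3.2 Asymptotic Properties

**Theorem 1 (Equivalence or singularity).** *Let $\gamma\ne\gamma'$ belong to $\Gamma$, with arbitrary initial counts. If they are twins and $N<\infty$, then $\mathbb P_\gamma$ and $\mathbb P_{\gamma'}$ are mutually absolutely continuous. In every other case they are mutually singular.*

For twins with $N<\infty$, any estimator that converges to the truth under one model converges to that same value under the other.

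**Theorem 2 (Consistent estimation).** *Let $\Gamma_0\subset\Gamma$ be compact. Consistency means convergence in $\mathbb P_\gamma$-probability for every $\gamma\in\Gamma_0$.*

*(a) If $N=\infty$ throughout $\Gamma_0$, then $\gamma$ has a consistent estimator.*

*(b) If $N<\infty$ throughout $\Gamma_0$, then a continuous function $\tau(\gamma)$ has a consistent estimator if and only if it takes equal values at all twins in $\Gamma_0$.*

Any constant noise level falls under (b). If $\sigma_t^2=t^b\rho^{-t}$, then $N=\infty$ exactly when $b\le1$. On this scale, reporting errors may exceed the Poisson fluctuations by a factor of at most $\sqrt t$.

Equivalent measures can still be far apart in total variation. The next theorem shows that the late observations do not separate twins at all.

**Theorem 3 (Lower bound for testing).** *Let $\gamma,\gamma'\in\Gamma$ be twins with $N<\infty$. For every $\delta>0$ there is a day $t_0$ such that every test $\phi\in\{0,1\}$ based on the infinite record $(C_t,H_t)_{t\ge t_0}$ satisfies*

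$$
\sup_{I_0\ge1}\mathbb P_{\gamma,I_0}(\phi=1)+\sup_{I_0\ge1}\mathbb P_{\gamma',I_0}(\phi=0)\ge1-\delta .
$$

## 4. Examples of Indistinguishable Models

### 4.1 Structure of the Twins

**Theorem 4 (Reflection of zeros).** *Let $\gamma,\gamma'\in\Gamma$. Suppose that $\omega'=\omega$, or that $P$ has no zero in common with $AA^*$. Then $\gamma$ and $\gamma'$ are twins if and only if:*

- *$(R',\omega',p')=(R,\omega,p)$ and $\pi'=\pi\alpha'/\alpha$; and*
- *the zeros of $A'$ are obtained from those of $A$ by replacing some of them with their reciprocals.*

*In particular, $\gamma$ has at most $2^d$ such twins, counting itself.*

With known infectiousness, the data therefore determine the fraction of infections that lead to admission, even though the reporting fraction is unknown. The timing of admission is what they may fail to determine. Reflecting every zero gives the reversed propensity

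$$
\tilde\omega'_s=\frac p\alpha\,\rho^{\,s-d}\,\tilde\omega_{d-s}\quad(0\le s\le d),\qquad \pi'=\frac{p^2}{\alpha^2\rho^{d}}\,\pi . \tag{2}
$$

Suppose the mean delay among admitted patients is at most $d/2$. Jensen's inequality then gives $\alpha\ge p\rho^{-d/2}$, so $\pi'\le\pi$ and (2) defines a twin in $\Gamma$.

### 4.2 Extent of the Ambiguity

**Theorem 5 (Extremal examples).** *In (a)–(c), fix $(R,\omega)$ satisfying Condition 1, $p\in(0,1)$ and $\pi\in(0,1]$.*

*(a) Some $\gamma\in\Gamma$ with these values has exactly $2^d$ twins with the same $\omega$, counting itself.*

*(b) There are at least $2^d/\{1+d(d+1)/2\}$ mutual twins that all have these values of $(R,\omega,p,\pi)$.*

*(c) For $d=3$ and any $\delta>0$, there are twins with these values whose delay distributions $(\tilde\omega_s/p)_{s\ge0}$ are at total variation distance greater than $1-\delta$.*

*(d) For $\eta=4$, any $\rho\in(1,4)$ and all sufficiently large $d$, there are twins with growth factor $\rho$ and $R\ne R'$.*

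Parts (b) and (c) show that complete knowledge of the reporting distribution does not remove the ambiguity. Part (d) shows that Theorem 4 fails if both of its alternative hypotheses are dropped.

## 5. A Numerical Illustration

For New York, Shi et al. (2024) estimate that 15.5% of cases are admitted on day 0 and just under 20% in total, with $d=4$. The first row below has these two features; its other entries are illustrative. The second row is its twin (2), for any $(R,\omega)$ satisfying Condition 1 with $\rho=1.1$.

| | $\tilde\omega_0$ | $\tilde\omega_1$ | $\tilde\omega_2$ | $\tilde\omega_3$ | $\tilde\omega_4$ | $p$ | $\pi$ | Mean delay (days) |
|---|---|---|---|---|---|---|---|---|
| Model | 0.1550 | 0.0150 | 0.0100 | 0.0100 | 0.0050 | 0.195 | 0.850 | 0.44 |
| Twin | 0.0035 | 0.0078 | 0.0086 | 0.0142 | 0.1609 | 0.195 | 0.626 | 3.65 |

Most admissions occur on the first day in one model and on the last day in the other. At any fixed level of reporting noise, the two models give equivalent laws to the whole record.

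This does not show that the published estimates are wrong, since transmission varied during that study. It shows that accurate admissions, large counts and a long record are not enough to justify such estimates.

## 6. Discussion

Under constant transmission, case reports reveal the timing of admissions through small Poisson fluctuations shared by the two series. As the epidemic grows, reporting noise overwhelms these fluctuations, and $N$ measures how much of the shared signal survives. Admissions alone retain their own spectrum, which contains the modulus of $A$ but not its phase. In stationary non-Gaussian series, higher cumulants can recover the phase (Lii and Rosenblatt, 1982). Here the departures from normality are summable over time, so they cannot do so consistently.

When $N<\infty$, resolving the ambiguity requires something outside this model, such as linked patient records, a shape restriction on the propensity, or variation in transmission. We have not treated time-varying $R_t$, overdispersed infections, or failure of Condition 1.

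## Supplementary Materials

We write $B$ for the backshift operator and $\varphi(\cdot\,;v)$ for the $N(0,v)$ density. The letter $K$ denotes constants that do not depend on $t$ or $T$.

### S.1 The hidden record

Let $q_j=R\sum_{k\ge1}\omega_{j+k}\rho^{-k}$ for $0\le j<\eta$, with $\omega_s=0$ for $s>\eta$. Put $Q(z)=\sum_jq_jr^jz^j$ and $c=1/Q(r)$. Then

$$
P(z)=(1-z/r)Q(z),\qquad Q(0)=1 .
$$

Condition 1 says that $Q$ has no zero in the closed unit disc. The Taylor coefficients of $1/Q$ then decay geometrically.

If $\omega_s$ is nonincreasing, so is $q_j$, and Condition 1 follows from the Eneström–Kakeya theorem. For $R$ near 1 it follows by continuity, because the only zero of $1-\sum_s\omega_sz^s$ in the closed unit disc is a simple zero at 1.

The hidden record is $Y_t=(I_t,H_t,h_{t,1},\dots,h_{t,d})$, $t\ge1$. We use the same coordinate names for an arbitrary real sequence $y$ of such vectors. Let $L=\max(\eta,d)$. For $t>L$ and $-1\le s\le d$, define the linear functions

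$$
h_{t,0}=H_t-\sum_{j=1}^dh_{t-j,j},\qquad h_{t,-1}=I_t-\sum_{j=0}^dh_{t,j},
$$

$$
x_{t,s}=h_{t,s}-\tilde\omega_sR\Lambda_t,\qquad e_t=\sum_sx_{t,s}=I_t-R\Lambda_t .
$$

For $t\ge L$, put $W_t=c\rho^{-t}\sum_jq_jI_{t-j}$. For every real $w$,

$$
W_t-W_{t-1}=c\rho^{-t}e_t,\qquad Q(B)\{\rho^{-t/2}(I_t-w\rho^t)\}=c^{-1}\rho^{t/2}(W_t-w). \tag{S1}
$$

Call $y$ *regular* if $x_{t,s}=O(t\rho^{t/2})$ for all $s$ and $W=\lim W_t$ is positive. Let $\mathcal R$ be the set of regular sequences. On $\mathcal R$, (S1) gives $W_t-W=O(t\rho^{-t/2})$. Inverting $Q(B)$ then shows that

$$
I_t-W\rho^t,\quad R\Lambda_t-W\rho^t,\quad h_{t,s}-\tilde\omega_sW\rho^t,\quad H_t-\alpha W\rho^t\quad\text{are all }O(t\rho^{t/2}). \tag{S2}
$$

In the epidemic, Poisson splitting makes the $h_{t,s}$ independent $\mathrm{Poisson}(\tilde\omega_sR\Lambda_t)$ variables given the past. Hence $W_t$ is a martingale, $\mathbb EI_t=O(\rho^t)$, and $\mathbb Ex_{t,s}^2=O(\rho^t)$. In particular, $W_t$ is bounded in $L^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $x_{t,s}=O(t\rho^{t/2})$ almost surely.

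The vector $(I_t,\dots,I_{t-\eta+1})$ is a supercritical multitype Galton–Watson process with primitive mean matrix and finite variances. For such processes, the martingale limit is positive almost surely on non-extinction (Kesten and Stigum, 1966). Thus $\mathcal R$ coincides with non-extinction up to a null set.

**The Gaussian record.** Fix $w>0$. Take independent $x_{t,s}\sim N(0,\tilde\omega_sw\rho^t)$ for $t\in\mathbb Z$ and $-1\le s\le d$. Set

$$
e_t=\sum_sx_{t,s},\qquad \bar e_t=e_t/(w\rho^t)^{1/2},\qquad v_{t,s}=x_{t,s}-\tilde\omega_se_t,\qquad J_t=-Q(B)^{-1}\sum_{k\ge1}r^k\bar e_{t+k},
$$

$$
I_t=w\rho^t+(w\rho^t)^{1/2}J_t,\qquad h_{t,s}=\tilde\omega_sI_t+v_{t,s},\qquad H_t=\sum_{s=0}^dh_{t-s,s}.
$$

Then $P(B)J_t=\bar e_t$. The linear functions $x_{t,s}$ of this record are therefore the variables we started from, and

$$
W_t=w-c\sum_{j>t}\rho^{-j}e_j . \tag{S3}
$$

Let $\nu_w$ be the law of this record for $t\ge1$. It is concentrated on regular sequences with $W=w$. Put $\nu=\int_0^\infty\nu_we^{-w}\,dw$.

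The variables $\bar v_{t,s}=v_{t,s}/(w\rho^t)^{1/2}$ are independent of $(e_t)$ and independent across days. Their covariance is $\tilde\omega_s\mathbf 1\{s=s'\}-\tilde\omega_s\tilde\omega_{s'}$. Define $\xi_t=(H_t-\alpha w\rho^t)/(\alpha w\rho^t)^{1/2}$, so that

$$
\sqrt\alpha\,\xi_t=A(B)J_t+\sum_{s=0}^dr^s\bar v_{t-s,s}.
$$

The two terms are independent, with spectral densities $|A|^2/|P|^2$ and $\alpha-|A|^2$. Hence $(J_t,\xi_t)$ is stationary and Gaussian, its law does not depend on $w$, and

$$
\mathbb E\xi_0\xi_k=f_k,\qquad \sqrt\alpha\,\mathbb EJ_0\xi_k=g_k . \tag{S4}
$$

All these covariances decay geometrically. Cauchy–Schwarz gives $|A|^2\le p\alpha$ on the unit circle, so $f\ge1-p>0$ there.

Let $\mu$ be the law of the epidemic record after adding an independent uniform $[0,1)$ variable to every coordinate. Its first $T$ days have density $\mu_T(y)=\Pr(Y_{1:T}=\lfloor y_{1:T}\rfloor)$. Put $\mathcal A=\{y:\mu_T(y)>0\text{ for all }T\}$.

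**Lemma S1.** *The restriction of $\mu$ to $\mathcal R$ is equivalent to the restriction of $\nu$ to $\mathcal A$. Moreover, translations of finitely many coordinates preserve $\nu$-null sets.*

*Proof. Step 1: the Gaussian density.* The sequence $\bar y_t=\rho^t(1,\alpha,\tilde\omega_1,\dots,\tilde\omega_d)$ has $x_{t,s}=0$ and $W_t=1$. Define $U=y_{1:L}-W_L\bar y_{1:L}$, which lies in the hyperplane $\{W_L=0\}$.

Consider $\nu_w$. Apply the second identity in (S1) with $W_L$ in place of $w$, and invert $Q(B)$. By (S3), for $t\le L$ the variable $I_t-W_L\rho^t$ depends only on the $e_j$ with $j\le L$. Hence $U$ is independent of $(x_{t,s})_{t>L}$.

The Gaussian vector $y_{1:L}$ is nondegenerate. Indeed, $J$ has a positive spectral density. Given $J$ and the $v_{t,s}$ with $t\le0$, the remaining coordinates are an invertible affine image of $(v_{t,s})_{1\le t\le L,\,0\le s\le d}$, which is nondegenerate because $\tilde\omega_{-1}>0$. It follows that $U$ has a positive Gaussian density $\psi_w$ on its hyperplane, continuous in $w$.

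A regular sequence is determined by $(U,(x_{t,s})_{t>L},W)$. A translation of finitely many coordinates shifts $U$ and finitely many $x_{t,s}$ by constants, and leaves $W$ unchanged. This proves the second assertion.

The linear map $y_{1:T}\mapsto(U,W_T,(x_{t,s})_{L<t\le T})$ is a bijection. By triangularity, its absolute Jacobian is a constant $K_0$ independent of $T$. By (S3), the density of $y_{1:T}$ under $\nu_w$ is

$$
K_0\,\psi_w(U)\,e^{\ell_T(w)}\,\varphi(w-W_T;c_1w\rho^{-T}),
$$

where $c_1=c^2/(\rho-1)$ and

$$
\ell_T(w)=\sum_{t=L+1}^T\sum_s\log\varphi(x_{t,s};\tilde\omega_sw\rho^t).
$$

*Step 2: integration over $w$.* Fix $M>1$ and a regular $y$ with $1/M<W<M$. Let $\nu_T^M$ be the density of the first $T$ days under $\int_{1/M}^M\nu_we^{-w}dw$.

On $[1/M,M]$ we have $|\ell_T'(w)|\le KT^3$. Substituting $w=W_T+\rho^{-T/2}z$ gives

$$
|\ell_T(w)-\ell_T(W)|\le KT^3\rho^{-T/2}(|z|+T).
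$$

The last factor of the density, multiplied by $dw$, becomes $\varphi(z;c_1w)\,dz$. Dominated convergence yields

$$
\nu_T^M(y)\,e^{-\ell_T(W)}\longrightarrow K_0\psi_W(U)e^{-W}>0 . \tag{S5}
$$

*Step 3: the Poisson density.* Suppose also that $y\in\mathcal A$. Then $\mu_T(y)$ is $\mu_L(y)$ times a product of positive Poisson probabilities, one for each $s$ and each $L<t\le T$.

For $\lambda\ge2$ and $|k-\lambda|\le\lambda/2$, Stirling's formula gives

$$
\log\frac{e^{-\lambda}\lambda^k/k!}{\varphi(k-\lambda;\lambda)}=O\Big(\frac{1+|k-\lambda|^3\lambda^{-3/2}}{\sqrt\lambda}\Big).
$$

By (S2), the factor indexed by $(t,s)$ has

$$
\lambda=\tilde\omega_sW\rho^t\{1+O(t\rho^{-t/2})\},\qquad k-\lambda=x_{t,s}(y)+O(1).
$$

Its logarithm therefore differs from $\log\varphi(x_{t,s};\tilde\omega_sW\rho^t)$ by $O(t^3\rho^{-t/2})$. These errors are summable, so $\mu_T(y)e^{-\ell_T(W)}$ has a finite positive limit. By (S5), so does $\mu_T(y)/\nu_T^M(y)$.

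Two finite measures on a sequence space are equivalent on the set where the ratio of their finite-dimensional densities has a finite positive limit. This follows from martingale convergence of both densities relative to the sum of the measures. Apply this fact for each integer $M$, and use $\mu(\mathcal A)=\nu(\mathcal R)=1$. ∎

### S.2 Proof of Lemma 1

Given $y$, let $\mathcal K_y$ be the law of the reports (1) computed from $\lfloor I_t\rfloor$. Let $\mathcal K_y^\circ$ be their law when $\lfloor I_t\rfloor$ is replaced by $W\rho^t$. Both are product measures, and every factor of $\mathcal K_y^\circ$ has support $\mathbb Z$.

For $1/2\le m'/m\le2$ and bounded $\sigma$, the squared Hellinger distance between $N(m,\sigma^2m^2)$ and $N(m',\sigma^2m'^2)$ is at most $K\sigma^{-2}(m'/m-1)^2$. Rounding cannot increase it. For large $t$, the squared distance between the $t$-th factors is thus at most

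$$
K(1+J_t^2)/(\rho^t\sigma_t^2),
$$

where $K$ may depend on $W$.

The assumption $N<\infty$ implies $\sum_t(\rho^t\sigma_t^2)^{-1}<\infty$. Since $J$ is stationary with finite variance, the displayed bounds are summable $\nu$-almost surely. Kakutani's (1948) theorem states that factorwise absolute continuity and summable squared Hellinger distances imply absolute continuity of the products. Hence $\mathcal K_y\ll\mathcal K_y^\circ$ for $\nu$-almost every $y$. The two are equivalent when, in addition, $\lfloor I_t\rfloor\ge1$ for all $t$.

For a measurable set $D$ of observed records, define

$$
\Phi(y)=\mathcal K_y^\circ\{C:(C,\lfloor H\rfloor)\in D\}.
$$

Under $\nu$, the variable $V=\alpha W$ has a positive density on $(0,\infty)$ and is independent of $\xi$. Also $\kappa V=\pi W$. By (S4), the lemma reduces to the claim that $\mathbb P_\gamma(D)=0$ if and only if $\Phi=0$ $\nu$-almost everywhere on $\{H_t\ge0\text{ for all }t\}$.

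The "if" direction follows from Lemma S1 and $\mathcal K_y\ll\mathcal K_y^\circ$.

For the converse, let $\mathcal A_0$ consist of the $y$ whose integer parts satisfy $I_t\ge1$ and $h_{t,s}\ge0$ for all $t\ge1$ and all $s$. Here we compute $h_{t,0}$ using $h_{j,s}=0$ for $j\le0$ and $s\ge1$. Then $\mathcal A_0\subset\mathcal A$: with positive probability no initial case is admitted, and every later Poisson mean is positive. If $\mathbb P_\gamma(D)=0$, Lemma S1 and the equivalence of the kernels show that $\Phi=0$ almost everywhere on $\mathcal A_0$.

Now let $y$ be regular with all $H_t\ge0$. By (S2), its integer part has all $h_{t,s}\ge0$ from some day $t_1$ onward. Modify that integer part in two steps:

1. Set $h_{t,s}=0$ for $t<t_1+d$ and $1\le s\le d$. Every $h_{t,0}$ then either equals $\lfloor H_t\rfloor$ or is at least its former nonnegative value.
2. Increase finitely many $I_t$ to ensure $I_t\ge1$ and $h_{t,-1}\ge0$ for all $t$.

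This is an integer translation of finitely many coordinates that moves $y$ into $\mathcal A_0$. It changes neither $H$ nor $W$, so it does not change $\Phi$. There are countably many such translations, and each preserves null sets. The claim follows. ∎

### S.3 Proof of Lemma 2

By Lemma S1, it suffices to prove convergence in probability under each $\nu_w$, with the observations computed from the integer part of the record. Put $m_t=\alpha w\rho^t$.

By (S2), $\hat\rho/\rho=1+O(T\rho^{-T/2})$. Uniformly for $t\le T$, it follows that

$$
\hat m_t/m_t=1+O(T^2\rho^{-T/2}),\qquad \hat u_t/u_t=1+O(T^2\rho^{-T/2}). \tag{S6}
$$

For $t\le n+|k|$, this gives

$$
\hat\xi_t=\xi_t+O(\rho^{-t/2})+O(T^3\rho^{-T/4}). \tag{S7}
$$

The ergodic theorem and (S4) now show that $\hat f_k\to f_k$.

Write $C_t/\kappa=m_t+\sqrt{m_t}\,\chi_t$. Then

$$
\chi_t=\sqrt\alpha\,J_t+\zeta_t+O(\rho^{-t/2}),\qquad \zeta_t=\sigma_t\varepsilon_t\,\alpha\lfloor I_t\rfloor/\sqrt{m_t},
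$$

with a deterministic bound on the remainder. Given the hidden record, the $\zeta_t$ are independent and centered. Both $\mathbb E\zeta_t^2$ and $\mathbb E\zeta_t^2\xi_{t+k}^2$ are at most $K/u_t$. Since $J$ has a bounded spectral density and $u_t\le1$, any constants $a_t$ satisfy

$$
\mathbb E\Big(\sum a_t\chi_t\Big)^2\le K\sum a_t^2/u_t .
$$

Take $a_t=u_t\sqrt{m_t}$ and let $S_n=\sum_{t\le n}u_tm_t$. Boundedness of $\sigma_t$ gives $S_n\to\infty$, and clearly $S_n\le K\rho^{T/2}$. Together with (S6), this proves

$$
\hat\kappa/\kappa=1+O_P(S_n^{-1/2}).
$$

For $\hat g_k$, observe that

$$
m_t^{-1/2}(C_t/\hat\kappa-m_t)=(\kappa/\hat\kappa)\chi_t+(\kappa/\hat\kappa-1)\sqrt{m_t}.
$$

After multiplication by $u_t$, this is bounded by $O_P(1)(1+u_t|\chi_t|)$ uniformly in $t\le n$. The variables $u_t\chi_t$ are bounded in $L^2$. Thus (S6) and (S7) show that the numerator of $\hat g_k$ equals

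$$
\frac\kappa{\hat\kappa}\sum u_t\xi_{t+k}\chi_t+\Big(\frac\kappa{\hat\kappa}-1\Big)\sum u_t\sqrt{m_t}\,\xi_{t+k}+O_P(1).
$$

The second sum has variance at most $KS_n$, so the second term is $O_P(1)$.

Let $N_n=\sum_{t\le n}u_t$. The Gaussian fourth-moment formula and summability of the covariances give $\mathrm{Var}(\sum u_t\xi_{t+k}J_t)\le KN_n$. Also $\mathbb E(\sum u_t\xi_{t+k}\zeta_t)^2\le KN_n$. By (S4), the first sum is $g_kN_n+O_P(1+\sqrt{N_n})$. Hence $\hat g_k\to g_k$ if $N=\infty$.

Finally, suppose that $\gamma$ and $\gamma'$ share $(\rho,\kappa,f,g)$. Put $X=PP^*$ and $X'=P'P'^*$. Since $f-1=gg^*X(1-X)/\alpha$, we have

$$
\alpha'(X-\tfrac12)^2-\alpha(X'-\tfrac12)^2=(\alpha'-\alpha)/4 .
$$

The left side is the product of the Laurent polynomials $\sqrt{\alpha'}(X-\frac12)\pm\sqrt\alpha(X'-\frac12)$. If this product were a nonzero constant, both factors would be monomials. They are invariant under $z\mapsto1/z$, so both would be constant. This is impossible because $X$ is not constant.

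Thus $\alpha=\alpha'$, and either $X=X'$ or $X=1-X'$. Since $X(r)=X'(r)=0$, we have $X=X'$. It follows that $A=gX=A'$ and $\pi=\kappa\alpha=\pi'$.

We also have $QQ^*=Q'Q'^*$. By Condition 1, the zeros of this function outside the unit disc are exactly those of $Q$, and also exactly those of $Q'$. Since $Q(0)=Q'(0)=1$, we conclude that $P=P'$ and $\gamma=\gamma'$. ∎

### S.4 Proofs of Theorems 1–3

**Proof of Theorem 1.** The measure $\Pi$ depends on $\gamma$ only through $(\rho,\kappa,f)$. Lemma 1 therefore gives equivalence for twins with $N<\infty$.

In every other case, Lemma 2 provides a statistic that converges in probability to different constants under the two laws. Along a common subsequence both convergences hold almost surely, which proves singularity. ∎

**Proof of Theorem 2.** Let $s(\gamma)$ list $\rho$, $\kappa$ and all $f_k$, together with all $g_k$ in case (a). It is a continuous map into a countable product of real lines, equipped with a metric for the product topology.

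Let $\hat\gamma$ be a measurable minimizer over $\Gamma_0$ of the distance from $s(\cdot)$ to the corresponding statistics. Lemma 2 gives $s(\hat\gamma)\to s(\gamma)$ in probability. By compactness, any continuous function that is constant on the fibers of $s$ is a continuous function of $s$. In case (a), the fibers are single points. This proves (a) and sufficiency in (b).

Necessity follows from Theorem 1, since equivalent measures have the same limits in probability. ∎

**Proof of Theorem 3.** Let $\mathbb P$ and $\mathbb P'$ be finite mixtures over $I_0$ of the laws under $\gamma$ and $\gamma'$. Both are absolutely continuous with respect to the same $\Pi$. By reverse martingale convergence, their total variation distance on the days $t\ge t_0$ converges, as $t_0\to\infty$, to their distance on the tail $\sigma$-field.

Since $f$ is smooth and bounded away from zero, $\xi_t$ is a one-sided moving average of independent Gaussian variables indexed by $t,t+1,\dots$. By Kolmogorov's zero–one law, every tail event has $\Pi$-probability 0 or 1 given $V$. Up to a $\Pi$-null set, each tail event is therefore determined by $V=\lim H_t\rho^{-t}$. The tail distance equals the distance between the two laws of $V$.

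It remains to choose the mixtures. Before conditioning on non-extinction, the variable $V$ for $I_0=k$ is a sum of $k$ independent copies of its value for $I_0=1$. That value has mean $\beta>0$ and finite variance $\theta^2>0$. By Lemma S1, its law has a nonzero absolutely continuous component.

For such summands, the central limit theorem holds in total variation (Prokhorov, 1952). The law of $V$ is thus within $o(1)$ of $N(\beta k,\theta^2k)$ as $k\to\infty$. Conditioning on non-extinction changes it by $o(1)$, since the probability of non-extinction tends to one.

Choose $I_0$ uniformly among the integers in $[m/\beta,2m/\beta]$. As $m\to\infty$, a Riemann sum shows that the corresponding normal mixture, rescaled by $m$, has density tending to 1 at every point of $(1,2)$. By Scheffé's lemma, $V/m$ converges in total variation to the uniform law on $(1,2)$.

The same construction under $\gamma'$, with its own $\beta'$, has the same limit. Choose $m$ and then $t_0$ so that $\mathbb P$ and $\mathbb P'$ are within $\delta$ on the days $t\ge t_0$. Every test then satisfies $\mathbb P(\phi=1)+\mathbb P'(\phi=0)\ge1-\delta$, which implies the stated bound. ∎

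### S.5 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** We first show that twins satisfying either hypothesis have $P=P'$. If $\omega'=\omega$, equality of the growth factors gives $R'=R$. Under the other hypothesis, all $2\eta$ zeros of $PP^*$ are poles of $f$, with their multiplicities. They must therefore be the zeros of $P'P'^*$. Condition 1 then gives $P=P'$, as in Section S.3.

When $P=P'$, the equality $f=f'$ is equivalent to

$$
AA^*/\alpha=A'A'^*/\alpha'. \tag{S8}
$$

Both $A$ and $A'$ have degree $d$ and nonzero constant terms. Hence $A'A'^*=kAA^*$ for some constant $k$ exactly when their zeros differ by reflections $z\mapsto1/z$. Evaluating at $z=r$ gives $\alpha'p'=k\alpha p$. So (S8) holds exactly when the zeros are related in this way and $p'=p$.

The equality $\kappa'=\kappa$ is the stated formula for $\pi'$. The zeros and $p$ determine $A'$, which gives the bound $2^d$. Formula (2) is the case $A'=(p/\alpha)r^dz^dA^*$. ∎

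**Proof of Theorem 5.** *(a), (b).* The function $\vartheta(b)=(1+br)/(1+b/r)$ decreases from 1 to $r$ on $[0,1]$. It satisfies $\vartheta(b)\vartheta(1/b)=r^2$. Choose $b_j\in(0,1)$ with

$$
\vartheta(b_j)=r^{1-j/(d+1)},\qquad 1\le j\le d .
$$

Take $A(z)$ proportional to $\prod_j(1+b_jz)$, normalized by $A(1/r)=p$.

For $E\subset\{1,\dots,d\}$, replace $b_j$ by $1/b_j$ for $j\in E$ and renormalize. The resulting $2^d$ polynomials are distinct and have positive coefficients. Their values at $r$ satisfy

$$
\alpha_E/\alpha=r^{\,2\sum_{j\in E}j/(d+1)}\le1 .
$$

Thus every $\pi\alpha_E/\alpha$ is an admissible reporting fraction, and Theorem 4 proves (a).

The ratio takes at most $1+d(d+1)/2$ values. Select a largest family with a common value of $\alpha_E$, and give all its members the reporting fraction $\pi$. This proves (b).

*(c).* Let $b=(1+r+r^2)/r$ and, for $\epsilon>0$, take

$$
A(z)\propto bz+z^3+\epsilon(1+z+z^2+z^3),\qquad A'(z)=z^3A(1/z),
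$$

normalized by $A(1/r)=p$. The choice of $b$ gives $A'(r)=A(r)$. Consequently $A'(1/r)=r^{-3}A(r)=r^{-3}A'(r)=p$. These are twins with the same $\pi$. As $\epsilon\to0$, one delay distribution concentrates on $\{1,3\}$ and the other on $\{0,2\}$.

*(d).* Put $P_0(z)=1-z/r$. Then

$$
1-P_0P_0^*=(z+z^{-1}-r^{-1})/r .
$$

Since $1<r^{-1}<2$, this has two simple nonreal zeros, both on the unit circle.

Choose a quartic $P$ close to $P_0$, with $P(0)=1$, $P(r)=0$, and all other coefficients negative. It defines a pair $(R,\omega)$ with growth factor $\rho$, and Condition 1 holds by Rouché's theorem.

For $P$ close enough, $1-PP^*$ has exactly two zeros in the annulus $r/2<|z|<2/r$. They are simple and nonreal, and the symmetry $z\mapsto1/\bar z$ keeps them on the unit circle. Call them $z_0$ and $\bar z_0$. There are no zeros on $(0,r]\cup[1/r,\infty)$, because $PP^*\le0$ there. Thus $1-PP^*$ has no positive real zero.

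For small $\epsilon\ne0$, the polynomial

$$
P'(z)=P(z)+\epsilon z(z-r)(z-z_0)(z-\bar z_0)
$$

has all the same properties, with the same $z_0$. Moreover, $R'-R=P(1/r)-P'(1/r)\ne0$.

Let $\Delta(z)=z+z^{-1}-2\operatorname{Re}z_0$. The symmetric Laurent polynomial $(1-PP^*)/\Delta$ is positive at $r$. It has no zeros on the positive axis or the unit circle, so it is positive on both. The same holds for $P'$. The Fejér–Riesz theorem gives real cubics $G,G'$, which we may take positive on $[0,\infty)$, such that

$$
1-PP^*=\Delta GG^*,\qquad 1-P'P'^*=\Delta G'G'^* .
$$

With $k=d-6$ and constants $a,a'>0$, set

$$
A=a(1+z)^kQG',\qquad A'=a'(1+z)^kQ'G .
$$

Pólya's (1928) theorem states that a polynomial positive on $[0,\infty)$ has strictly positive coefficients after multiplication by any sufficiently high power of $1+z$. Hence $A$ and $A'$ have strictly positive coefficients for all large $d$. Direct substitution gives

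$$
f-1=\frac{a^2}{\alpha}\cdot\frac{(1+z)^k(1+z^{-1})^k\,\Delta\,GG^*G'G'^*}{P_0P_0^*},
$$

and $f'-1$ is the same expression with $a'^2/\alpha'$ in front.

The two prefactors are proportional to $a$ and $a'$, respectively. We can therefore make them equal while keeping $p,p'<1$. Taking $\pi=\alpha$ and $\pi'=\alpha'$ gives twins in $\Gamma$ with $R\ne R'$. ∎
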